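# A Lindeberg Criterion for Replacing Normal Mutations in High-Dimensional Evolutionary Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which mutation distributions can replace the normal distribution in non-elitist evolutionary algorithms, in the limit of large dimension $n$ and over $O(n)$ generations. The mutation vector has zero mean and unit covariance, and its coordinates may be arbitrarily dependent. Three properties are shown to be equivalent. (a) The length of a mutation concentrates, and the scalar product of two independent mutations obeys a Lindeberg condition. (b) From a random start, the $(1,2)$–EA on the sphere has the convergence curve of normal mutations for every step size factor. (c) On every smooth, randomly rotated objective function, every rank-based comma strategy with a fixed number of offspring and slowly adapted step size follows the same trajectory as with normal mutations, until the gradient becomes small. The last conclusion also holds for $(\mu,\lambda)$ populations and, under an additional moment condition, for the $(1+\lambda)$–EA.

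## 1 Introduction

Evolutionary algorithms (EAs) in $\mathbb R^n$ usually draw their mutations from the normal distribution. Other distributions are cheaper to sample, cheaper to apply, or have heavier tails. One would therefore like to know when the choice makes a difference.

Rudolph [1] studied this question for *factorizing* distributions, those with independent and identically distributed coordinates, assuming finite fourth moments. He applied the central limit theorem to one generation of the $(1+1)$–EA and the $(1,\lambda)$–EA on the sphere $f(x)=\|x\|^2$, and recovered the progress rates of normal mutations [2, 3]. He inferred that step size control can be left unchanged, and conjectured that the same rates hold across these distributions for populations. Experiments by de Nobel et al. [4] suggest a much wider invariance, which includes recombination and many other objective functions. Mutations that do not factorize are now in use as well. Sarkar et al. [5] prove that the expected update under low-rank mutations approaches the normal one in high dimension, whereas Kaya and Hashemi [6] show that low rank can alter the dynamics in fixed dimension.

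A calculation for one generation cannot settle the matter. Suppose that a mutation adds $\pm\sqrt n$ to one random coordinate. From a random starting direction, the first generation on the sphere has asymptotically the normal progress. But later parents are shaped by the mutations that were selected, and Theorem 9 below shows that the normal convergence curves are not maintained.

The deciding quantity turns out to be the *overlap* $R=Z'\tilde Z/n$ of two independent mutation vectors. For zero mean and unit covariance, the criterion is
$$\|Z\|^2/n\to1\ \text{ in probability},\qquad n\,\mathsf E[R^2;\,|R|>\varepsilon]\to0\ \text{ for every }\varepsilon>0. \tag{L}$$

Theorem 7 shows that under (L) a non-elitist run can be coupled with a normal run so that the two stay within distance $o(\sqrt n)$. Here single mutations have length of order one. The theorem admits weighted recombination and cumulative step size adaptation. It concerns smooth, randomly rotated functions, which may be multimodal, and holds for $O(n)$ generations as long as the gradient is at least of order $\sqrt n$. Elitist selection is covered under a stronger condition, which the distributions of [1] satisfy.

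Theorem 9 shows that (L) is necessary already for the $(1,2)$–EA on the sphere. So this one test problem decides the question for the whole non-elitist class. Theorem 11 proves the conjecture of [1] for $(\mu,\lambda)$ populations, in the same asymptotic sense.

The closest invariance result known to us is that of Gheissari and Jagannath [7] for stochastic gradient descent. It treats mixtures of product distributions, smooth updates, and losses that depend on finitely many projections. It allows deterministic delocalized starting points, where we use a random rotation. In our setting there is no product structure, the update is discontinuous, and the dynamics need not reduce to finitely many statistics.

Two of our tools are adapted from earlier work. Lemma 4(i) is a variant of the theorems on typical projections by Sudakov [8], Diaconis and Freedman [9], and Hall and Li [10]. Lemma 5 uses the replacement method and density calculation of Zhai [11]. The overlap condition makes his method effective when there are no more summands than dimensions.

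## 2 Asymptotical Results

All limits refer to $n\to\infty$. The prime denotes transposition, $\|\cdot\|$ the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm and $\|\cdot\|_2$ the $L^2$ norm of a random variable. We write $N$ for a standard normal variable and $G$ for a standard normal vector. Constants $K,c,C$ do not depend on $n$.

**Definition 1.** A *mutation distribution* is a sequence of laws of vectors $Z\in\mathbb R^n$ with $\mathsf EZ=0$ and $\mathsf EZZ'=I$. It satisfies (L⁺) if it satisfies (L) and there are an integer $k$ and sets $A_n$ with
$$\mathsf P(Z\in A_n)\to1,\qquad n^2\,\mathsf E[|R|^k;\,Z,\tilde Z\in A_n]\to0.\qquad\square$$

**Definition 2.** A sequence of $C^2$ functions $f:\mathbb R^n\to\mathbb R$ is *smooth* if the Hessians $H$ satisfy
$$\|H(x)\|\le K,\qquad \|H(x)-H(y)\|_F\le K\|x-y\|,\qquad \|H(x)-H(y)\|\le K\|x-y\|_\infty.\qquad\square$$

Quadratics with bounded Hessian are smooth, and so is the Rastrigin function.

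**Definition 3.** The state of a *strategy* is $u=(x,p,\kappa)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$, with norm $|u|^2=(\|x\|^2+\|p\|^2)/n+\kappa^2$. A generation creates the offspring $x+s(u)Z_j/\sqrt n$, $j=1,\dots,\lambda$, from independent mutation vectors. Let $\Pi$ be their ranking by $f$, including ties. A *plus* strategy also includes the parent $x$ in the ranking, and a *comma* strategy does not. The next state is
$$u+\frac{L(u)V}{\sqrt n}+\frac{g(\Pi,u)}n,\qquad V=\sum_jw_j(\Pi)Z_j,\qquad L(u)y=(s(u)y,\,y,\,0).$$
Here $1/K\le s\le K$, $|g|\le K$, and $s,g$ are $K$-Lipschitz in $u$. The number $\lambda$ and the weights $w_j$ do not depend on $n$, and some weight is nonzero on some ranking without ties. A run is in *generic orientation* if all its mutation vectors are multiplied by one uniformly random orthogonal matrix $Q$, drawn before the start. □

Generic orientation amounts to rotating the problem at random. On the sphere it means a random starting direction.

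The definition includes the $(1+\lambda)$–EA, the $(1,\lambda)$–EA and weighted recombination. Taking $\kappa$ as the logarithmic step size and $p$ as the evolution path, it includes success rules and cumulative adaptation [12] with learning rates of order $1/n$. Unbounded rules must be cut off outside a bounded region.

Some preparatory results are needed. Assume (L), and choose sets $A$ with $\mathsf P(Z\in A)\to1$ on which $\|z\|^2/n\to1$ uniformly. Under (L⁺) take $A\subset A_n$. Note that $\|Z\|^2/n\to1$ in $L^1$, that $\mathsf ER^2=1/n$, and that $|R|\le2$ on $A\times A$ for large $n$. Hence
$$n\,\mathsf E[|R|^3+R^4;\,Z,\tilde Z\in A]\to0. \tag{1}$$
For a function $\chi$ of $Z$, duality and the Cauchy–Schwarz inequality give
$$\|\mathsf E\chi Z\|\le\|\chi\|_2,\qquad \|\mathsf E[\chi ZZ';A]\|_F\le\sqrt{2n}\,\|\chi\|_2. \tag{2}$$
Moreover $\|\mathsf E\chi ZZ'\|_F^2=n^2\,\mathsf E[\chi(Z)\chi(\tilde Z)R^2]$, which can only increase if $\chi$ is replaced by a majorant of $|\chi|$. For a set $S$ put $M(S)=\mathsf E[ZZ';S]$. Since $0\le M(S)\le I$, we have $\|M(S)\|_F^2\le\operatorname{tr}M(S)$.

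**Lemma 4.** Assume (L). Let $e$ be uniform on the unit sphere, put $\xi=e'Z$, and take expectations over $Z$ only.

(i) If the functions $\psi=\psi_n$ have bounded supremum norms and bounded total variations, then the quantities
$$\mathsf E\psi(\xi)-\mathsf E\psi(N),\qquad \|\mathsf E\psi(\xi)Z-\mathsf E[N\psi(N)]\,e\|,\qquad n^{-1/2}\|\mathsf E\psi(\xi)ZZ'-\mathsf E\psi(N)\,I\|_F$$
tend to zero in probability.

(ii) Under (L⁺) there is a $C$ such that, for every fixed $a>0$ and bounded $\theta=\theta_n$, the bound $\|M(A\cap\{|\xi-\theta|\le a\})\|\le Ca$ holds with probability tending to one.

**Proof:** Write $e=G/\|G\|$. For each $z\in A$, the variable $\zeta=G'z/\|z\|$ is standard normal. Jointly in $(G,Z)$ we have $\xi-\zeta1_A\to0$ in probability, and also in $L^2$ because $\xi$ has second moment one. The expected variation of $\psi$ on $[\zeta-\varepsilon,\zeta+\varepsilon]$ is $O(\varepsilon)$, so $\psi(\xi)-\psi(\zeta)1_A\to0$ in $L^2$. By (2) and $\operatorname{tr}M(A^c)=o(n)$, we may replace $\psi(\xi)$ by $\psi(\zeta)1_A$.

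For two points of $A$, the correlation of $\zeta$ and $\tilde\zeta$ is at most $2|R|$ in modulus. If $\chi$ is orthogonal, under the normal law, to the polynomials of degree less than $r$, its Hermite expansion gives
$$|\mathsf E_G\,\chi(\zeta)\chi(\tilde\zeta)|\le(2|R|)^r\,\mathsf E\chi(N)^2. \tag{3}$$

Take $\chi=\psi-\mathsf E\psi(N)$ and $r=1$. The mean squares of $\mathsf E[\chi(\zeta);A]$ and $n^{-1/2}\|\mathsf E[\chi(\zeta)ZZ';A]\|_F$ are at most $C\,\mathsf E|R|$ and $Cn\,\mathsf E[|R|^3;Z,\tilde Z\in A]$, respectively. This proves the first and third claims.

Now subtract the linear Hermite term as well, and use $r=2$. The mean square of $\|\mathsf E[\chi(\zeta)Z;A]\|$ tends to zero by (1). The subtracted terms contribute $\mathsf E[N\psi(N)]e+o(1)$, by (2), $\mathsf EZ=0$ and $\mathsf E\xi Z=e$. This proves (i).

For (ii) let $\phi$ be the indicator of $[\theta-2a,\theta+2a]$. With probability tending to one, $|\xi-\theta|\le a$ implies $\phi(\zeta)=1$ throughout $A$. Choose bounded functions $\phi_0,\dots,\phi_{k-1}$ with $\mathsf E\phi_i(N)N^j=\delta_{ij}$ for $i,j<k$. Suitable polynomials restricted to $[-1,1]$ will do.

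The function $\hat\phi=\sum_i\mathsf E[\phi(N)N^i]\,\phi_i$ satisfies $|\hat\phi|\le Ca$, so $\|\mathsf E[\hat\phi(\zeta)ZZ';A]\|\le Ca$. Apply (3) to $\chi=\phi-\hat\phi$ with $r=k$. The mean square of $\|\mathsf E[\chi(\zeta)ZZ';A]\|_F$ is at most $Cn^2\,\mathsf E[|R|^{k+2};Z,\tilde Z\in A]$, which tends to zero. □

The next lemma makes the accumulated noise normal. Let $\mathcal W$ denote the quadratic Wasserstein distance.

**Lemma 5.** Let $W_1,\dots,W_m$, with $m\le n$, be martingale differences in $\mathbb R^n$. Suppose that, uniformly over their conditional laws, $\mathsf EWW'=I$, $\|W\|^2\le Cn$, and $\mathsf E(W'\tilde W)^4=o(n^3)$ for an independent copy $\tilde W$. Then $\mathcal W(\sum_tW_t,\sqrt m\,G)=o(n)$, uniformly.

**Proof:** Fix $\eta\in(0,1)$, let $v\in[\eta n,2n]$, and put $q=1/(v+1)$. A Gaussian integral shows that the $\chi^2$ divergence of $W+\sqrt v\,G$ from $\sqrt{v+1}\,G$ equals
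$$(1-q^2)^{-n/2}\,\mathsf E\exp\frac{2q\,W'\tilde W-q^2(\|W\|^2+\|\tilde W\|^2)}{2(1-q^2)}-1.$$
Put $\rho=qW'\tilde W=O(1)$ and $J=q^2(n-\|W\|^2-\|\tilde W\|^2)/2=O(1/n)$. The constants here depend on $\eta$. The divergence becomes
$$\mathsf E[\rho+\rho^2/2+J]+O\big(\mathsf E|\rho|^3+\mathsf E|\rho|/n+n^{-2}\big).$$
The first term vanishes, since $\mathsf E\rho=0$ and $\mathsf E\rho^2=q^2n=-2\,\mathsf EJ$. The remainder is $o(1/n)$, since $\mathsf E\rho^2=O(1/n)$ and $\mathsf E\rho^4=o(1/n)$.

Talagrand's inequality [13] bounds the squared distance $\mathcal W^2$ to $\sqrt{v+1}\,G$ by $2(v+1)$ times the relative entropy, which is at most the $\chi^2$ divergence. Hence $\mathcal W(W+\sqrt v\,G,\sqrt{v+1}\,G)=o(1)$.

Apply this conditionally to consecutive terms of the sequence $\sum_{i\le t}W_i+\sqrt{\eta n+m-t}\,G$, for $0\le t\le m$. The triangle inequality yields $\mathcal W(\sum_tW_t,\sqrt m\,G)\le2\sqrt\eta\,n+o(n)$. Finally let $\eta\to0$. □

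Lemma 4 applies only at states that are independent of $Q$, and the states of a run are not. We therefore need an estimate that holds simultaneously for all states near an independent one.

For a state $\bar u$ with $\nu=\|\nabla f(\bar x)\|/\sqrt n\ge c$, put
$$e=\frac{\nabla f(\bar x)}{\|\nabla f(\bar x)\|},\qquad \theta=-\frac{s(\bar u)\operatorname{tr}H(\bar x)}{2n\nu}.$$
Let $\Pi^\circ$ be the ranking of independent standard normal variables $N_1,\dots,N_\lambda$, with $\theta$ in the role of the parent. Define
$$\beta=\mathsf E\sum_jw_j(\Pi^\circ)N_j,\qquad\alpha^2=\mathsf E\sum_jw_j(\Pi^\circ)^2.$$
Since $|\theta|\le C$, we have $0<\alpha_0\le\alpha\le C$ for a constant $\alpha_0$. Finally let $\omega(D)=D\ln(2+1/D)$. This function is increasing and concave, and $D\,\omega(D)\le2\,\omega(D^2)$.

**Proposition 6.** Let $f$ be smooth. Assume (L) for a comma strategy or (L⁺) for a plus strategy. For each $\delta\in(0,1)$ there are sets $\Gamma(\bar u)$ with $\mathsf P(Q\in\Gamma(\bar u))\to1$, uniformly over the states with $\nu\ge c$, such that the following holds. Given $Q\in\Gamma(\bar u)$, a generation started at *any* state $u$ satisfies
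$$\|\mathsf EV-\beta e\|+d_{TV}(\Pi,\Pi^\circ)\le C\,\omega(D),\qquad \|\mathsf EVV'-\alpha^2I\|_F^2\le Cn\,D\,\omega(D). \tag{4}$$
Here $D=|u-\bar u|+\delta$, $d_{TV}$ is the total variation distance, and $C$ does not depend on $\delta$.

**Proof:** Write $Z$ and $A$ for $QZ$ and $QA$. Since $\|\mathsf EVV'\|\le C$ always holds, we may assume $D\le1$.

*Step 1: the linearized ranking.* Let $\bar\Pi$ be the ranking of the numbers $\xi_j=e'Z_j$, again with $\theta$ as parent. By Lemma 4(i), the distribution function of $\xi$ converges uniformly to the normal one, in probability. We require of $\Gamma$ that
$$\mathsf P(\xi\in J)\le|J|+\delta\quad\text{for all intervals }J. \tag{5}$$

In each variable $\xi_k$, any function of $\bar\Pi$ is a step function with boundedly many steps. Replacing the variables $\xi_k$, $k\ne j$, by normal ones, one at a time, therefore changes its conditional expectation given $\xi_j$ by a uniform $o(1)$. The resulting function of $\xi_j$ has bounded variation and does not depend on $Q$, so Lemma 4(i) applies to it.

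For $j\ne k$ the entries of $Z_jZ_k'$ are orthonormal. Bessel's inequality gives $\|\mathsf Ew_jw_kZ_jZ_k'\|_F\le C$, whichever ranking is used. We may thus require of $\Gamma$ that, with $\bar\Pi$ in place of $\Pi$, the left sides in (4) are at most $\delta$ and $n\delta^2$. It remains to compare the two rankings.

*Step 2: Taylor expansion.* Let $\mathcal B$ be the set of those $z$ for which
$$z\notin A,\quad\text{or}\quad\|z\|_\infty>\delta\sqrt n,\quad\text{or}\quad|z'H(\bar x)z-\operatorname{tr}H(\bar x)|>\delta n.$$
Averaged over $Q$, the direction of $Z$ is uniform, so $\mathsf P(\mathcal B)\to0$. By Markov's inequality we may require $\mathsf E[1+\|Z\|^2/n;\mathcal B]\le\delta^2$ on $\Gamma$.

Put $v=(\nabla f(x)-\nabla f(\bar x))/\sqrt n$ and $B=s(u)H(x)-s(\bar u)H(\bar x)$. Smoothness gives $\|v\|\le CD$ and $\|B\|_F\le CD\sqrt n$. For $z\notin\mathcal B$, Taylor's formula yields
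$$\Big|\frac{f(x+s(u)z/\sqrt n)-f(x)}{s(u)\,\nu}-(e'z-\theta)\Big|\le\Delta(z):=C\Big(|v'z|+\frac{\|Bz\|}{\sqrt n}+\delta\Big). \tag{6}$$
Here $\Delta\ge\delta$ and $\|\Delta\|_2\le CD$. Write $\Delta_j=\Delta(Z_j)$.

For a plus strategy let $F=\{z\notin\mathcal B:|e'z-\theta|\le\Delta(z)\}$. For a comma strategy let $F$ be empty. If $\Pi\ne\bar\Pi$, then some $Z_j$ lies in $\mathcal B\cup F$, or $|\xi_j-\xi_k|\le2\Delta_j$ for some $j\ne k$.

*Step 3: comparisons between offspring.* By (5), $\mathsf P(|\xi_j-\xi_k|\le2\Delta_j\mid Z_j)\le5\Delta_j$. Given $Z_k$ instead, the probability is $U(\xi_k)$, where $U(t)=\mathsf P(|t-\xi|\le2\Delta)$. Take three independent copies and order $\Delta_2$ and $\Delta_3$ by size. Then (5) gives
$$\mathsf EU(\xi_1)^2\le2\,\mathsf P\big(|\xi_1-\xi_2|\le2\Delta_2,\ |\xi_3-\xi_2|\le4\Delta_2\big)\le90\,\mathsf E\Delta^2. \tag{7}$$
Consequently
$$\mathsf P(\Pi\ne\bar\Pi\mid Z_j)\le(1_{\mathcal B}+1_F+\chi)(Z_j),\qquad\text{where }\|\chi\|_2\le C(D+\mathsf P(F)).$$
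By (2) and the remarks after it, (4) follows once we know that
$$\mathsf P(F)\le CD,\qquad\sup_{\|y\|=1}\mathsf E[|y'Z|;F]\le C\omega(D),\qquad\|M(F)\|_F^2\le CnD\omega(D). \tag{8}$$
For comma strategies the proof is complete.

*Step 4: comparisons with the parent.* By Lemma 4(ii), we may require $\|M(A\cap\{|\xi-\theta|\le2a\})\|\le Ca$ for the finitely many powers of two $a\in[\delta/2,1]$. Together with (5) and the form of $\Delta$, this gives
$$\mathsf E[\Delta^2;\,A,\ |\xi-\theta|\le2a]\le CaD^2.$$
Let $a_0\in(D/2,D]$ be a power of two. Split $F$ into the following parts:

- $F_{a_0}$, where $\Delta\le2a_0$;
- $F_a$, where $a<\Delta\le2a$, for each power of two $a\in(a_0,1]$;
- $F_2$, where $\Delta>2$.

Every part satisfies $\|M(F_a)\|\le Ca$ and $\mathsf P(F_a)\le CD^2/a$. The second bound follows from (5) for $a_0$ and from Markov's inequality otherwise. There are at most $C\ln(2+1/D)$ parts.

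Summing the probabilities gives the first claim in (8). The second follows from $\mathsf E[|y'Z|;F_a]^2\le\|M(F_a)\|\,\mathsf P(F_a)\le CD^2$. For the third,
$$\|M(F)\|_F^2\le2\sum_{a\le b}\|M(F_a)\|\operatorname{tr}M(F_b)\le CnD^2\sum_{a\le b}\frac ab\le CnD\omega(D).\qquad\square$$

We can now compare whole runs.

**Theorem 7.** Let $f$ be smooth. Assume (L) for a comma strategy or (L⁺) for a plus strategy. Let $u_t$ be the run in generic orientation and $u_t^*$ the run with standard normal mutations, both from the same deterministic initial state. Fix $T,c>0$, and let $\tau_c$ be the first $t$ with $\|\nabla f(x_t^*)\|<c\sqrt n$. Then the runs can be coupled, with $u^*$ independent of $Q$, so that
$$\max_{t\le\min(Tn,\,\tau_c)}|u_t-u_t^*|\to0\quad\text{in probability}.$$

**Proof:** Fix $\delta\in(0,1)$. Divide time into blocks of $m=\lceil\delta^2n\rceil$ generations, and put $\varepsilon=m/n$. Constants $C$ do not depend on $\delta$. We compare both runs with the reference chain
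$$\bar u_0=u_0,\qquad \bar u_{i+1}=\bar u_i+\varepsilon\big(\sqrt n\,\beta L(\bar u_i)e+\mathsf Eg(\Pi^\circ,\bar u_i)\big)+\sqrt\varepsilon\,\alpha L(\bar u_i)G_i.$$
The $G_i$ are independent standard normal vectors, and $e,\alpha,\beta,\Pi^\circ$ belong to $\bar u_i$. This chain and the comparison are stopped when $\nu<c/2$.

*Standardizing the noise.* Consider one generation, given $Q$ and the past. Let $\hat V$ equal $V$ if all $Z_j$ lie in $A$, and zero otherwise. Let $S$ be its covariance matrix. Uniformly in the state,
$$\mathsf E\|V-\hat V\|^2=o(n),\qquad\|S-\mathsf EVV'\|_F^2=o(n).$$
Let $P$ project onto the eigenspaces of $S$ with eigenvalues below $\alpha_0^2/4$. With an independent vector $\mathcal E$ of uniform random signs, put
$$W=S^{-1/2}(I-P)(\hat V-\mathsf E\hat V)+P\mathcal E.$$
Then $\mathsf EW=0$, $\mathsf EWW'=I$ and $\|W\|^2\le Cn$. Computing in an eigenbasis of $S$ gives, for $\alpha\in[\alpha_0,C]$,
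$$\mathsf E\|V-\mathsf EV-\alpha W\|^2\le C\|\mathsf EVV'-\alpha^2I\|_F^2+o(n). \tag{9}$$

We check that $\mathsf E(W'\tilde W)^4=o(n^3)$. For independent vectors, $\mathsf E(Y_1'Y_2)^4$ is the scalar product of the tensors $\mathsf EY_i^{\otimes4}$. A bounded linear map increases the norm of such a tensor by at most a constant factor. Now $W$ is a combination, with bounded coefficients, of bounded linear images of the vectors $Z_j1_A(Z_j)$, $\mathsf E\hat V$ and $\mathcal E$. Their tensors have squared norms $o(n^3)$ by (1), $O(1)$, and at most $3n^2$, respectively. The claim follows by the Cauchy–Schwarz inequality.

*The coupling.* Let $\mathcal F_i$ contain $Q$ and everything drawn before block $i$. Run the algorithm through that block. Then draw $G_i$ according to an optimal coupling of $\sqrt m\,G_i$ with the block sum $\sum_tW_t$, conditionally on $\mathcal F_i$. By Lemma 5,
$$\mathsf E\Big[\big\|\textstyle\sum_tW_t-\sqrt m\,G_i\big\|^2\,\Big|\,\mathcal F_i\Big]=o(n^2). \tag{10}$$
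Each $G_i$ is standard normal given $\mathcal F_i$. So the reference chain is independent of $Q$, and $\mathsf P(Q\notin\Gamma(\bar u_i))\to0$.

*Growth of the error.* Put $y_i=|u_{mi}-\bar u_i|^2+\delta^2$. For $t$ in block $i$, put $D_t=|u_t-\bar u_i|+\delta$. Each generation has drift $O(1/n)$ and variance $O(1/n)$ in the norm $|\cdot|$. Hence $\mathsf E[D_t^2\mid\mathcal F_i]\le Cy_i$.

During the block, the difference $u_{mi}-\bar u_i$ changes by $a_i+b_i$. The term $a_i$ is the sum of the one-step drifts minus the reference drift. It always satisfies $|a_i|\le C\varepsilon$, and on $\Gamma(\bar u_i)$ Proposition 6 gives $|a_i|\le(C/n)\sum_t\omega(D_t)$. Writing $\mathsf E_t$ for the one-step conditional mean, the other term is
$$b_i=\sum_t\frac{L(u_t)(V_t-\mathsf E_tV_t)-\alpha L(\bar u_i)W_t}{\sqrt n}+\sum_t\frac{g_t-\mathsf E_tg_t}n+\frac{\alpha L(\bar u_i)\big(\sum_tW_t-\sqrt m\,G_i\big)}{\sqrt n}.$$
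It has mean zero given $\mathcal F_i$. The first two sums are martingales. On $\Gamma(\bar u_i)$, (4), (9) and (10) therefore give
$$\mathsf E[|b_i|^2\mid\mathcal F_i]\le\frac Cn\sum_t\mathsf E[D_t\,\omega(D_t)\mid\mathcal F_i]+o(1).$$
Off $\Gamma(\bar u_i)$ this expectation is at most $C$. Expanding the square and using the concavity of $\omega$, we obtain
$$\mathsf E[y_{i+1}\mid\mathcal F_i]\le y_i+C\varepsilon\,\omega(y_i)+C\,1_{\{Q\notin\Gamma(\bar u_i)\}}+o(1). \tag{11}$$

Let $z_\delta$ solve $\dot z=C\omega(z)$ with $z_\delta(0)=2\delta^2$. The number of blocks is bounded in $n$. By (11), Jensen's inequality and induction, $\mathsf Ey_i\le z_\delta(\varepsilon i)$ for large $n$. The same bound holds for $y_0$ plus the accumulated expectations of the last three terms in (11). The maximal inequality for nonnegative submartingales then gives
$$\limsup_n\mathsf P\big(\max_{i\le T/\varepsilon}y_i>r^2\big)\le z_\delta(T)/r^2.$$
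Since $\int_0^1dz/\omega(z)=\infty$, the right side tends to zero with $\delta$.

*Motion within a block.* The drift moves the state by at most $C\varepsilon$. The squared norm of the martingale part is the sum of its squared increments plus a scalar martingale. That martingale has variance $O(1/n)$, because $\|\mathsf EVV'\|\le C$. The squared increments add up to at most $Cn^{-2}\sum_t(1+\sum_j\|Z_{t,j}\|^2)$, which is at most $C\varepsilon+o(1)$ in probability. So, with probability tending to one, the state moves by at most $C\delta$ within every block.

*Conclusion.* Normal mutations satisfy (L⁺), since $\mathsf ER^6=O(n^{-3})$. Hence all of the above applies to $u^*$. Make the two runs conditionally independent given the reference chain.

Suppose that both errors stay below $r$, where $Kr<c/2$. If the reference chain stops at block $i$, then $\|\nabla f(x^*_{mi})\|<c\sqrt n$, so $\tau_c\le mi$. The runs therefore stay within $2r+C\delta$ of each other up to time $\min(Tn,\tau_c)$. Letting $\delta$ tend to zero sufficiently slowly with $n$ completes the proof. □

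In particular, the classical progress formulas describe actual runs.

**Corollary 8.** Under the assumptions of Theorem 7 on the mutations, let $f(x)=\|x\|^2$ and $g=0$, and let the offspring be $x+\gamma\|x\|Z_j/n$ with fixed $\gamma>0$. Start in a uniformly random direction. Then for every $\tau>0$,
$$\ln\frac{f(x_{\lfloor\tau n\rfloor})}{f(x_0)}\to-\tau\,h(\gamma)\quad\text{in probability},$$
where $h(\gamma)=-2\gamma\beta-\gamma^2\alpha^2$ is evaluated at $\theta=-\gamma/2$.

**Proof:** With normal mutations, the ratios $f(x_{t+1})/f(x_t)$ are independent and identically distributed. They equal $1+\zeta_t/n$, where $\zeta_t=2\gamma e'V+\gamma^2\|V\|^2/n$ is bounded in $L^2$ and has mean tending to $-h(\gamma)$. Kolmogorov's inequality gives the claim for the normal run, uniformly for bounded $\tau$.

In particular $\|x_t^*\|/\|x_0\|$ stays between two positive constants with probability tending to one. Scale to $\|x_0\|=\sqrt n$, cut off $s=\gamma\|x\|/\sqrt n$ outside a larger range, and apply Theorem 7. □

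For the $(1+1)$–EA this gives Rechenberg's $h(\gamma)=2\gamma\varphi(\gamma/2)-\gamma^2\Phi(-\gamma/2)$, where $\varphi$ and $\Phi$ are the normal density and distribution function. For the $(1,\lambda)$–EA it gives $2\gamma c_\lambda-\gamma^2$ with $c_\lambda=\mathsf E\max_jN_j$. The simplest case, $c_2=1/\sqrt\pi$, already forces (L).

**Theorem 9.** For a mutation distribution the following are equivalent.

(a) Condition (L) holds.

(b) The conclusion of Corollary 8 holds for the $(1,2)$–EA, for all $\gamma,\tau>0$.

(c) The conclusion of Theorem 7 holds for all smooth $f$, all comma strategies and all initial states.

**Proof:** We have shown (a)⇒(c)⇒(b). Assume (b). The idea is that for small $\gamma$ the normal curve can only be matched by an almost straight path to the optimum.

Let $x_0=e$ be uniform on the unit sphere. Fix $\gamma<c_2$, and put
$$m=\lfloor n/\gamma\rfloor,\qquad a=c_2-\gamma/2,\qquad\Lambda=\frac{1-\exp(-a)}a\in[\tfrac12,1].$$
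The selected offspring is no worse than the first one, so $\mathsf E\|x_t\|^2\le(1+\gamma^2/n)^m\le2$ for $t\le m$. Hence (b) implies $\|x_{\lfloor\tau n\rfloor}\|\to\exp(-\gamma a\tau)$ in $L^1$ for $\tau\le1/\gamma$.

Let $Y=Z_1-Z_2$. The selected mutation is $(Z_1+Z_2-\sigma_tY)/2$ with $\sigma_t=\pm1$. Put
$$b_t=\tfrac12\,\mathsf E[\sigma_tY\mid\text{past}],\qquad b=\tfrac12\,\mathsf E[\operatorname{sgn}(e'Y)\,Y\mid e].$$
Both have norm at most one. The numbers $q_t=(\gamma/n)\exp(-\gamma at/n)$ satisfy $\sum_{t<m}q_t\to\Lambda$, and
$$x_m=e-\sum_{t<m}q_tb_t+M+o(1)\quad\text{in }L^1. \tag{12}$$
Here $M$ is a martingale sum with $\mathsf E[M\mid e]=0$ and $\mathsf E\|M\|^2\le4\gamma$. Multiply (12) by $e'$, take expectations, and use $\mathsf E\|x_m\|\to1-\Lambda a$. This gives
$$\Lambda\,(c_2-\mathsf E\,e'b)+\sum_{t<m}q_t\,\mathsf E\big[|e'Y|;\,\sigma_t\ne\operatorname{sgn}(e'Y)\big]+\mathsf E\big[\|x_m\|-e'x_m\big]=\frac{\Lambda\gamma}2+o(1). \tag{13}$$
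Averaging over $e$ shows that
$$\mathsf E\,e'b=(c_2+o(1))\,\frac{\mathsf E\|Y\|}{\sqrt{2n}}\le c_2+o(1).$$
So each of the three terms in (13) lies between $-o(1)$ and $\gamma/2+o(1)$.

*Concentration of the length.* Since $b$ does not depend on $\gamma$, the first term gives $\mathsf E\,e'b\to c_2$. Thus $\|Y\|/\sqrt{2n}$ has mean tending to one and second moment one, so it tends to one in $L^2$. As $Z_1'Z_2/n\to0$, we get $(\|Z_1\|^2+\|Z_2\|^2)/n\to2$ in probability. By independence, $\|Z\|^2/n\to1$.

*The drift is radial.* Now $e'Y$ is asymptotically normal with variance two. Splitting at $|e'Y|=\sqrt\gamma$, the second term of (13) gives
$$\sum_tq_t\,\mathsf P\big(\sigma_t\ne\operatorname{sgn}(e'Y)\big)\le C\sqrt\gamma+o(1).$$
By (2) applied to $Y/\sqrt2$, it follows that $\sum_tq_t\,\mathsf E\|b_t-b\|\le C\gamma^{1/4}+o(1)$.

Let $\perp$ denote the component orthogonal to $e$. Since $\|x^\perp\|^2\le2\|x\|(\|x\|-e'x)$, the third term of (13) gives $\mathsf E\|x_m^\perp\|\le C\sqrt\gamma+o(1)$. Equation (12) now yields $\mathsf E\|b^\perp\|\le C\gamma^{1/4}+o(1)$. As $\gamma$ is arbitrary, $\mathsf E\|b^\perp\|^2\to0$.

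The function $e\mapsto e'b=\frac12\mathsf E_Y|e'Y|$ is Lipschitz, so its variance on the sphere is $O(1/n)$. Altogether $\mathsf E\|b\|^2\to c_2^2=1/\pi$.

*The Lindeberg condition.* Let $\rho$ be the cosine of the angle between $Y$ and an independent copy $\tilde Y$. The mean of $\operatorname{sgn}(e'Y)\operatorname{sgn}(e'\tilde Y)$ over $e$ is $(2/\pi)\arcsin\rho$. Let $\mathsf P^*$ be the probability measure with density $(Y'\tilde Y)^2/(4n)$. Then
$$\pi\,\mathsf E\|b\|^2=\mathsf E^*\Big[\frac{2n}{\|Y\|\|\tilde Y\|}\cdot\frac{\arcsin\rho}\rho\Big].$$
Under $\mathsf P^*$ the marginal density of $Y$ is $\|Y\|^2/(2n)$, which tends to one in $L^1$. So the first factor tends to one in $\mathsf P^*$-probability. The second factor is at least $1+\rho^2/6$. Hence $\rho\to0$ in $\mathsf P^*$-probability, and therefore
$$\mathsf E\big[(Y'\tilde Y)^2/n;\ |Y'\tilde Y|>\varepsilon n\big]\to0\quad\text{for every }\varepsilon>0. \tag{14}$$

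Write $Y'\tilde Y/n=R_{11}-R_{12}-R_{21}+R_{22}$, with $R_{ij}=Z_i'\tilde Z_j/n$. Under the density $nR_{11}^2$, each pair $(Z_i,\tilde Z_j)$ other than $(Z_1,\tilde Z_1)$ has a marginal density tending to one in $L^1$. So the other three overlaps tend to zero in probability under that density. Consequently
$$n\,\mathsf E[R_{11}^2;|R_{11}|>\varepsilon]\le4\,\mathsf E\big[(Y'\tilde Y)^2/n;\ |Y'\tilde Y|>\varepsilon n/2\big]+o(1),$$
and (14) gives (L). □

The criterion is easy to check.

| mutation distribution | (L) holds | (L⁺) holds |
|---|---|---|
| factorizing, with a fixed coordinate law | always | if a moment of order $>2$ is finite |
| $\pm\sqrt{n/k}$ on $k$ random coordinates | iff $k\to\infty$ | if $k\ge n^a$ for some $a>0$ |
| rank one matrix with standard normal factors, both sides $\to\infty$ | always | always |
| $k$-wise independent signs | if $k\ge4$ | if $k\ge6$ |
| log-concave | always | always |

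Table 1. Some distributions with zero mean and unit covariance.

**Proposition 10.** The statements in Table 1 hold.

**Proof:** In the factorizing case, the length concentrates by the law of large numbers. The variable $\sqrt n\,R$ obeys the central limit theorem and has second moment one. So $nR^2$ is uniformly integrable, which gives (L).

If a higher moment is finite, take $A_n=\{\|z\|_\infty\le n^{1/2-a}\}$ with small $a>0$. The overlap of the coordinatewise truncated vectors has mean at most $n^{2a-1}$. By Rosenthal's inequality its $r$th absolute central moment is $O(n^{-r/2}+n^{-1-2a(r-2)})$. A large $r$ gives (L⁺).

In the sparse case, $kR$ is a sum of $J\le k$ independent signs, where $\mathsf EJ=k^2/n$ and $\mathsf EJ(J-1)\le k^4/n^2$. Thus $n\,\mathsf ER^4\le k^{-2}+3/n$ and $\mathsf ER^{2r}=O(k^{-r})$. Conversely, every nonzero overlap has modulus at least $1/k$, so (L) fails along any subsequence with bounded $k$.

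Four-wise independent signs have $\mathsf ER^4\le3/n^2$. In the remaining cases $\mathsf ER^6=O(n^{-3})$, by direct expansion or, for log-concave laws, by Borell's moment comparison. Concentration of the length is elementary for signs and rank one matrices, and is a theorem of Klartag [14] for log-concave laws. □

We turn to populations. In the $(\mu,\lambda)$–EA, each offspring independently picks a uniformly random parent $y$ among the $\mu$ best individuals of the previous generation, and equals $y+s(y)Z/\sqrt n$. Here $s$ is bounded and Lipschitz as in Definition 3.

**Theorem 11.** Assume (L). Let $f$ be smooth, let $\mu\le\lambda$ be fixed, and let all initial parents coincide. Then the conclusion of Theorem 7 holds for the best individuals of the $(\mu,\lambda)$–EA, with the norm $\|\cdot\|/\sqrt n$.

**Proof:** Begin a new *round* whenever all offspring pick the parent of the same rank. The ranks picked are independent of the mutations. The patterns of picks in successive rounds are independent and identically distributed, and the length $\ell$ of a round is geometric. A round carries its common parent $x$ to the next one,
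$$x+s(x)V/\sqrt n,\qquad V=\sum_{j\le\lambda\ell}w_jZ_j.$$
Here $w_j=s(y_j)/s(x)$ on the ancestral line, where $y_j$ is the parent to which $Z_j$ is applied, and $w_j=0$ elsewhere. We apply the proof of Theorem 7 with rounds in place of generations.

We first verify the bounds on $V$ in (4). Fix a pattern. The linearized round ranks individuals by the sum of the $\xi_j$ along their ancestry, and has weights $0$ and $1$. These weights are step functions in each $\xi_j$, with a number of steps bounded in terms of $\ell$. So Step 1 of Proposition 6 applies, with $\alpha^2=\ell$.

Suppose that no mutation of the round lies in $\mathcal B$. Then $\|y_j-x\|\le C\ell$, so $s(y_j)/s(x)=1+O(\ell/\sqrt n)$. Apply (6) at $y_j$, which is independent of $Z_j$. The functions $\Delta$ at $y_j$ and at $x$ differ by $O(\ell/\sqrt n)$ in $L^2$. Hence, outside an event of probability $o(1)$, every increment of $f$ divided by $s(x)\nu$ is within $2\Delta_j$ of $\xi_j-\theta$.

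Consider the first generation in which the true and linearized rankings differ. The terms $\theta$ cancel within a generation. So two of its offspring $j\ne k$ satisfy
$$|\xi_j-\xi_k+\zeta|\le4\Delta_j+4\sum_{i\text{ earlier}}\Delta_i,$$
where $\zeta$ is the difference of the linearized values of their parents and depends only on earlier generations.

We bound the probability of this event given one mutation $Z_i$. If $i\ne k$, integrate over $Z_k$ using (5). If $i=k$, condition on the earlier generations and use the argument for (7), which is unaffected by the shift $\zeta$. In both cases the conditional probability has $L^2$ norm at most $C\ell D$. Summing over generations and mutations proves the bounds on $V$ in (4) for the fixed pattern, with constants polynomial in $\ell$.

Choose $\ell_0$ with $\mathsf E[\ell^2;\ell>\ell_0]\le\delta^2$. Intersect the sets $\Gamma$ over the finitely many patterns with $\ell\le\ell_0$, and average over patterns. Longer rounds contribute $O(\delta^2)$ to $\|\mathsf EV\|$ and $\|\mathsf EVV'\|$. This proves the bounds for rounds, with $\beta$ and $\alpha^2$ averaged over the pattern.

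In the definition of $\hat V$, also discard the rounds with $\ell>\ell_0$. This adds $C\delta^2n$ to (9), which is absorbed in (11). Lemma 5 then applies for each fixed $\delta$. The rest of the proof of Theorem 7 couples the two sequences of common parents, with threshold $c/2$.

It remains to return to generations. In both runs, round $i$ begins at generation $i\,\mathsf E\ell+o(n)$, uniformly for $i=O(n)$, in probability. By the estimate for motion within a block, a shift of $o(n)$ rounds moves the common parent by $o(\sqrt n)$. The variables $(\sum_{j\le\lambda\ell}\|Z_j\|)^2/n$ are uniformly integrable. A union bound therefore shows that, in all $O(n)$ rounds, every individual is within $o(\sqrt n)$ of the common parent of its round. This proves the claim. □

## 3 Conclusions

For non-elitist strategies on smooth functions in generic orientation, condition (L) describes exactly the mutation distributions that reproduce the normal trajectories over $O(n)$ generations, away from small gradients. Neither factorization nor fourth moments are needed. Mutating any diverging number of coordinates suffices, while mutating a bounded number does not. Within this class, recombination weights and slowly acting step size rules tuned for normal mutations may be kept.

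The equivalence also supports the customary use of the sphere as a test problem. A distribution that matches the normal one there, for the $(1,2)$–EA and all step size factors, matches it on every problem of the class.

The results do not cover the limit $t\to\infty$ in fixed dimension, or problems aligned with the mutation axes. Covariance matrix adaptation, log-normal self-adaptation and $(\mu+\lambda)$ selection with $\mu>1$ are not treated either. Whether (L) alone suffices for elitist selection remains open. The stronger condition (L⁺) is used only in Step 4 of Proposition 6.
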